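# Lower Bounds for Expressing and Checking Until Formulae in Possibilistic Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Ma translated CTL into possibilistic CTL (PoCTL), and checked PoCTL on an $N$-state structure $M$ by fuzzy matrix operations in time $O(size(M)\cdot N\cdot|\Phi|)$. We determine how far these two constructions can be improved. First, we study the length of the translation, for formulae written without sharing of subformulae. We give CTL formulae of length $O(n)$, over $2n+2$ atoms, for which the least number of occurrences of one atom in an equivalent PoCTL formula is exactly $3^n$. The known translation attains this number. Next, we study monotone straight-line programs, a model that contains the fuzzy matrix method for negation-free formulae. For every $\varepsilon>0$, large $N$, $N\le m\le N^2$ and polynomially bounded $r$, deciding a disjunction of $r$ until formulae at one state can require $mN^{1-\varepsilon}r$ instructions on structures with at most $N$ states and $m$ transitions besides loops. This holds even if polynomially many monotone instructions on the transition matrix alone are free. The bound does not apply to general algorithms. Finally, an example illustrates both results.

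## 1. Introduction

Model checking decides whether a finite model of a system satisfies a temporal formula [3]. When transitions carry degrees of possibility, the model is a possibilistic Kripke structure, and the counterpart of computation tree logic (CTL) is possibilistic CTL (PoCTL). Li, Li and Ma [15] proved that CTL can be translated into PoCTL. They also gave a model-checking method, based on max-min products of fuzzy matrices, that runs in time $O(size(M)\cdot N\cdot|\Phi|)$. Li [14] later treated satisfiability and axiomatization. The results of [15] leave two questions about cost.

The first question is whether the translation can be shortened. It passes through existential normal form, so it copies the right argument of every universal until three times. Baier and Katoen [3] note that this rewriting can be exponential, but we know of no lower bound for all translations. Exponential gaps are known between CTL$^+$ and CTL [1, 20], and between CTL with and without bi-implication [17]. Those results concern operators that CTL lacks. We show that the factor three is exactly optimal, even when all thresholds and bounded until operators are available (Theorem 3.1). The proof follows pairs of states down a parse tree, as in the formula-size arguments of [1, 7].

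The second question is whether the three factors in the running time must be multiplied. All subformulae refer to one transition matrix, so one may hope to pay for the fixed-point iteration only once. For the eventually operator, the transitive closure achieves this. We show that for the until operator no monotone program achieves it: up to $N^{\varepsilon}$, each until costs a full iteration, even when only the disjunction of the answers is wanted (Theorem 4.1).

The closest earlier results concern a single path problem. Eppstein [5] proved an $\Omega(mN/\log N)$ bound for non-adaptive relaxation algorithms. Jukna and Schnitger [11] proved optimality results for the Bellman–Ford iteration in restricted models, and Kociumaka and Polak [13] proved conditional bounds for hop-bounded shortest paths. With one until, our theorem is a statement about monotone circuits for $s$–$t$ connectivity (see [10]). Our subject is the product with the number of untils, which does not follow from that case. The monotone direct-sum theorem of Galbiati and Fischer [8] does not give it either, since it needs disjoint inputs and our formulae share the matrix. We use Razborov's approximation method [19] in the manner of lifting theorems [9, 16], colourings as negative inputs [12], and a process of accumulating reachability facts similar to those of [5, 18].

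Section 2 recalls the definitions. Section 3 treats the translation and Section 4 treats model checking; they can be read independently. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

We write $[q]=\{1,\dots,q\}$.

**Definition 2.1** [15]. A finite *possibilistic Kripke structure* is a tuple $M=(S,P,I,AP,L)$. Here $S$ is a finite set of states, $P:S\times S\to[0,1]$ satisfies $\max_tP(s,t)=1$ for all $s$, $I$ is an initial distribution, and $L:S\to2^{AP}$ is a labelling. Put $Post(s)=\{t\mid P(s,t)>0\}$. The possibility of a path $s_0s_1\cdots$ is $\min_iP(s_i,s_{i+1})$. The structure is *crisp* if $P$ takes only the values $0$ and $1$.

The initial distribution plays no role below.

**Definition 2.2** [14, 15]. PoCTL state and path formulae are given by
$$\Phi::=true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid Po_J(\varphi),\qquad \varphi::=\bigcirc\Phi\mid\Phi\sqcup\Phi\mid\Phi\sqcup^{\le k}\Phi\mid\square\Phi,$$
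where $J\subseteq[0,1]$ is an interval with rational bounds. The path operators are next, until, until within $k$ steps, and always. We have $s\models Po_J(\varphi)$ iff $Po(s\models\varphi)\in J$, where $Po(s\models\varphi)$ is the largest possibility of a path from $s$ satisfying $\varphi$, or $0$ if there is none.

The grammar in [15] omits $\square$, but the translation there uses it, so we include it. As usual, $\lozenge\Phi=true\sqcup\Phi$.

**Definition 2.3** [15]. A PoCTL formula and a CTL formula are *equivalent* if they hold at the same states of every finite structure, the CTL formula being read on the graph of positive transitions.

The translation of [15] uses $\exists\varphi\equiv Po_{>0}(\varphi)$, $\forall\bigcirc\Phi\equiv Po_{=0}(\bigcirc\neg\Phi)$ and
$$\forall(\Phi\sqcup\Psi)\equiv Po_{=0}(\neg\Psi\sqcup(\neg\Phi\wedge\neg\Psi))\wedge Po_{=0}(\square\neg\Psi).\tag{1}$$
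We also need the expansion laws
$$\exists(\theta\sqcup\theta')\equiv\theta'\vee(\theta\wedge\exists\bigcirc\exists(\theta\sqcup\theta')),\qquad\exists\square\theta\equiv\theta\wedge\exists\bigcirc\exists\square\theta.\tag{2}$$

## 3. The cost of expressing CTL in PoCTL

In this section formulae are parse trees, so repeated subformulae are counted repeatedly.

**Definition 3.1.** Over the atoms $b,e,l_1,t_1,\dots,l_n,t_n$, put $\Theta_0=b$ and
$$\psi_i=l_i\wedge\exists\bigcirc(t_i\wedge\exists\bigcirc\Theta_{i-1}),\qquad\Theta_i=\neg\forall(\neg e\sqcup\neg\psi_i).$$

Thus $\Theta_i$ says that on some path $\psi_i$ holds forever, or holds up to and including a state labelled $e$. The formula $\Theta_n$ has length $O(n)$ and contains $b$ once.

**Theorem 3.1.** *The least number of occurrences of $b$ in a PoCTL formula equivalent to $\Theta_n$ is exactly $3^n$. The lower bound holds even if equivalence is required only on finite crisp structures.*

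We shall assign a different occurrence of $b$ to each word in $\{1,2,3\}^n$.

### 3.1. A crisp structure

Fix an integer $D\ge2$. We build one structure containing a pair of states $(x_v,y_v)$ for every word $v$ over $\{1,2,3\}$ of length at most $n$. For the empty word $\epsilon$, the state $x_\epsilon$ is labelled $b$, the state $y_\epsilon$ is unlabelled, and each has only a loop.

For $1\le i\le n$ and each word $v$ of length $i-1$, there is a gadget $G_v$ with its own copies of the following states.

- Two *links* $p_v,p'_v$, labelled $t_i$, with $Post(p_v)=\{x_v,y_v\}$ and $Post(p'_v)=\{y_v\}$.
- *Spine states* $a_j,a'_j,c_j,z_j$ $(0\le j\le D)$ and $g,g'$, all labelled $l_i$. The states $a_0,a'_0$ are also labelled $e$.

The transitions between spine states are
$$a_j,a'_j\to a_{j-1},a'_{j-1},c_{j-1}\quad\text{and}\quad c_j\to a'_{j-1},c_{j-1}\qquad(j\ge1),$$
$$g,g'\to g,g',z_0,\dots,z_D\quad\text{and}\quad z_j\to g',z_0,\dots,z_{j-1}\qquad(j\ge0).$$

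Let $Q_v$ consist of $p_v,p'_v$ and all states of the whole structure that carry neither $l_i$ nor $t_i$. Each unprimed spine state of $G_v$ also has a transition to every state of $Q_v$. Each primed one has a transition to every state of $Q_v\setminus\{p_v\}$. Finally, put
$$(x_{1v},y_{1v})=(a_D,c_D),\qquad(x_{2v},y_{2v})=(a_0,a'_0),\qquad(x_{3v},y_{3v})=(g,z_D).$$

**Proposition 3.1.** *If $|v|=i$, then $x_v\models\Theta_i$ and $y_v\not\models\Theta_i$.*

*Proof.* The case $i=0$ is clear. If the claim holds for $i-1$, then $\psi_i$ holds exactly at the unprimed spine states labelled $l_i$. The paths $a_D\cdots a_0$, $a_0$ and $g^\omega$ witness $\Theta_i$ at $a_D$, $a_0$ and $g$. The state $a'_0$ fails $\psi_i$. Paths of $\psi_i$-states from $c_D$ or $z_D$ are finite and never meet $e$. ∎

### 3.2. Following a pair through a formula

A formula *separates* two states if it holds at exactly one of them. A node of a parse tree is *$v$-active* if its formula is false at every state of $Q_v$.

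**Proposition 3.2.** *Let $\Psi$ be built from $true$ and atoms by $\neg,\wedge,\vee,\exists\bigcirc,\exists\sqcup,\exists\square$, with depth at most $D-2$. Suppose that $\Psi$ separates $(x_w,y_w)$. Then its parse tree has a branch ending in a leaf $b$ such that, for every suffix $\tau v$ of $w$ with $\tau\in\{1,2,3\}$:*

*(a) the branch contains a $v$-active $\square$-node iff $\tau=3$;*

*(b) if $\tau=1$, the branch passes from some $v$-active $\sqcup$-node to its left child, and if $\tau=2$, it does not.*

*Proof.* We walk down from the root, carrying a pair separated by the current node. We start with $(x_w,y_w)$. Apart from $(x_\epsilon,y_\epsilon)$, each pair will lie in a gadget $G_v$ for a suffix $\tau v$ of $w$, and will be of one of three kinds.

- An *open pair of height $j$* is $(a_j,c_j)$ if $\tau=1$. It is $(u,z_j)$ with $u\in\{g,z_{j+1},\dots,z_D\}$ if $\tau=3$.
- A *twin pair* is $(a_j,a'_j)$ if $\tau=1$, $(a_0,a'_0)$ if $\tau=2$, and $(g,g')$ if $\tau=3$. Its *next pair* is $(p_v,p'_v)$.
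- The *link pair* is $(p_v,p'_v)$. Its *next pair* is $(x_v,y_v)$.

Open pairs start at height $D$, and will lose at most one unit of height per edge of the parse tree. So their height is always at least $2$. In every pair $(u,u')$ of these three kinds, the states have the same label and $Post(u')\subseteq Post(u)$.

At a Boolean node we keep the pair and move to a child that separates it. With the pair $(x_\epsilon,y_\epsilon)$ we can do the same at temporal nodes, since both states have only a loop. It remains to treat temporal nodes with the other pairs $(u,u')$.

At a node $\exists\bigcirc\theta$, the formula $\theta$ is false on $Post(u')$ and true somewhere in $Post(u)\setminus Post(u')$. So $\theta$ separates the next pair of a twin or link pair. For an open pair of height $j$, it separates an open pair of height $j-1$. We move to $\theta$ with that pair.

At a node $\eta=\exists(\theta\sqcup\theta')$ or $\eta=\exists\square\theta$, we keep the pair and move to a child that separates it, if there is one, preferring $\theta'$. If there is none, (2) shows that $\eta$ is true at $u$ and at some state of $Post(u)\setminus Post(u')$, and false at $u'$ and on $Post(u')$.

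For a twin or link pair, $\eta$ then separates the next pair. We replace the pair by that one and apply the rules again at the same node. For an open pair we have $Q_v\subseteq Post(u')$, so $\eta$ is $v$-active. There are two cases.

*Case 1: the pair is $(a_j,c_j)$.* Every infinite path from a state $a_k$, $a'_k$ or $c_k$ enters $Q_v$. Hence

$(*)$ a $v$-active $\square$-formula is false at all the states $a_k,a'_k,c_k$.

So $\eta$ is an until formula, and it holds at $a_{j-1}$. If $\theta'$ holds at $a_{j-1}$, we move to $\theta'$ with $(a_{j-1},c_{j-1})$. Otherwise $\theta$ holds at $a_{j-1}$, and $\eta$ holds at one of its successors. That successor is not $p_v$, so it is also a successor of $a'_{j-1}$. Since $\eta$ fails at $a'_{j-1}$, so does $\theta$. We move to the left child $\theta$ with the twin pair $(a_{j-1},a'_{j-1})$.

*Case 2: the pair is $(u,z_j)$.* Let $Z=\{g,z_j,\dots,z_D\}$. Every transition leaving $Z$ ends in $Post(z_j)$, where $\eta$ is false. So a witness for $\eta$ at $u$ stays in $Z$. If $\eta$ is an until formula, then $\theta'$ holds at some $u''\in Z\setminus\{z_j\}$, and we move to $\theta'$ with $(u'',z_j)$. If $\eta=\exists\square\theta$, the witness must be $g^\omega$, so $\eta$ and $\theta$ hold at $g$. Since $g\in Post(g')$ and $\eta$ fails at $g'$, the formula $\theta$ fails at $g'$. We move to $\theta$ with the twin pair $(g,g')$.

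The walk ends at a leaf. Only $(x_\epsilon,y_\epsilon)$ has different labels, so the leaf is $b$, and the walk has passed through $G_v$ for every suffix $\tau v$ of $w$. If $\tau=1$, it left the open pairs of $G_v$ by moving to the left child of a $v$-active $\sqcup$-node. If $\tau=3$, it left them at a $v$-active $\square$-node.

For the converse statements, observe that every pair of the walk lies inside $Q_v$, except the open and twin pairs of $G_v$. So a $v$-active node is visited only with one of those pairs. If $\tau\ne3$, then $(*)$ excludes $v$-active $\square$-nodes. If $\tau=2$, a $v$-active $\sqcup$-node is visited only with $(a_0,a'_0)$. All successors of these two states lie in $Q_v$, so the node agrees with its right child on both, and the walk moves right. ∎

### 3.3. Proof of Theorem 3.1

Rule (1) gives an equivalent formula with $3^n$ occurrences of $b$.

Conversely, let $\Psi$ agree with $\Theta_n$ on finite crisp structures. There, $Po_J(\varphi)$ is equivalent to $\exists\varphi$, $\neg\exists\varphi$, $true$ or $\neg true$, according to $J\cap\{0,1\}$. Make these replacements, which duplicate nothing.

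Now unfold every bounded until into Boolean connectives and $\exists\bigcirc$, obtaining $\Psi'$. Each leaf of $\Psi'$ is a copy of a leaf of $\Psi$. The branches to these two leaves meet equivalent $\square$-nodes and unbounded $\sqcup$-nodes, and turn the same way at them. Choose $D$ at least two more than the depth of $\Psi'$. By Propositions 3.1 and 3.2, each $w\in\{1,2,3\}^n$ yields an occurrence of $b$ in $\Psi$ whose branch satisfies (a) and (b).

Given a suffix $v$ of $w$, conditions (a) and (b) determine the preceding letter from the branch. Starting with $v=\epsilon$, the branch therefore determines $w$. So the $3^n$ occurrences are distinct. ∎

**Remark 1.** Since only crisp structures are used, Theorem 3.1 also holds for the $\alpha$-equivalences of [15, Section 3.4], and for the classical translation of CTL into existential normal form. The number of *distinct* subformulae produced by (1) is linear, so the restriction to parse trees is necessary.

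## 4. The cost of PoCTL model checking

### 4.1. Monotone programs

A *frame* is a finite directed graph $(S,E)$ without loops. In a structure *on* the frame, $P$ is arbitrary on $E$, equal to $1$ on the diagonal, and $0$ elsewhere. The diagonal ensures normality and does not affect until formulae.

**Definition 4.1.** A *monotone program* for a frame is a straight-line program. Its inputs are the numbers $P(s,t)$ for $(s,t)\in E$, the label bits of the states, and the constants $0,1$. Each instruction applies to two earlier values a nondecreasing function $[0,1]^2\to[0,1]$ that maps $\{0,1\}^2$ into $\{0,1\}$. An instruction is *label-dependent* if a label bit is among its ancestors.

Maximum, minimum, all t-norms and the tests $x>\alpha$ and $x\ge\alpha$ are allowed. The program may depend on the frame and the formula. On crisp structures it reduces to a monotone Boolean circuit, with binary gates $\wedge,\vee$ and no more gates or label-dependent gates than before.

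We study the formulae
$$\Psi_{r,k}=\bigvee_{j=1}^rPo_{>0}(a_j\sqcup^{\le k}b),$$
where $a_1,\dots,a_r,b$ are atoms. On at most $k$ states the step bound can be dropped.

The matrix method of [15], carried out by matrix-vector products, is the iteration
$$x^0=\chi_B,\qquad x^{i+1}=\chi_B\vee(\chi_C\wedge(P\circ x^i)).$$
Here $\circ$ is max-min composition, $\chi$ denotes a characteristic vector, and $x^i(s)=Po(s\models C\sqcup^{\le i}B)$. With $N$ states and $m$ edges, this decides $\Psi_{r,k}$ by a monotone program with $O((N+m)kr)$ instructions. We prove that this is nearly optimal, by extracting $r$ combinatorial schedules from any program.

### 4.2. Merge schedules

**Definition 4.2.** Let $H=(V,A)$ be a directed graph, and let $s,t\notin V$. A *schedule* is a sequence of triples from $V\cup\{s,t\}$, called *merges*. It acts on a simple path $u_1\cdots u_\ell$ of $H$ as follows. Put $u_0=s$ and $u_{\ell+1}=t$. Initially the intervals $[i,i+1]$ are *covered*. A merge $(u_i,u_{i'},u_{i''})$ with $i<i'<i''$ covers $[i,i'']$ and all its subintervals, provided $[i,i']$ and $[i',i'']$ are already covered. Other merges do nothing. The schedule *completes* the path if it covers $[0,\ell+1]$.

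The length of $[i,i']$ is $i'-i$. For integers $1\le\sigma\le h$ and $\beta\ge2$, let $H_{h,\sigma}$ have vertex set $[\beta]^h$. It has an edge from $u$ to $u'\ne u$ when the last $h-\sigma$ letters of $u$ are the first $h-\sigma$ letters of $u'$. It has $n=\beta^h$ vertices and at most $\mu=\beta^{h+\sigma}$ edges.

**Proposition 4.1.** *Let $40h\le\ell\le n/(16h)$. A schedule that completes all simple paths with $\ell$ vertices in $H_{h,\sigma}$ has length at least $c_h\ell\mu$, where $c_h>0$ depends only on $h$.*

*Proof.* Consider words $\omega$ of length $h+\sigma(\ell-1)$ over $[\beta]$. For $i\in[\ell]$, *window $i$* consists of the $h$ letters starting at place $\sigma(i-1)+1$. Windows whose indices differ by at least $h$ are disjoint. Two different windows together occupy at least $h+\sigma$ places. Call $\omega$ *simple* if its windows spell distinct vertices; these then form a simple path.

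*Many words are simple.* We use the Lovász local lemma [2]: if each of $R$ events is mutually independent of all but $\Delta$ others and has probability at most $x(1-x)^\Delta$, then none occurs with probability at least $(1-x)^R$.

In a uniform word, two given windows are equal with probability $1/n$, since each letter of the later one must repeat an earlier letter. We have $\Delta\le4h\ell\le n/4$, so $x=2/n$ is admissible. The fraction of simple words is therefore at least $(1-2/n)^{\ell^2/2}\ge2^{-\ell}$.

*Anchors.* Fix a simple word and a schedule of length $L$ that completes its path. The *anchors* are the positions $20h,40h,\dots,20hT$, where $T=\lfloor\ell/(20h)\rfloor-1\ge1$. The *step* of an anchor $\alpha$ is the first merge after which $\alpha$ lies in a covered interval of length at least $2h$.

This merge joins two covered pieces of total length at least $2h$, and a piece containing $\alpha$ has length less than $2h$. Call the two ends of the shorter piece the *free windows* of $\alpha$, breaking ties arbitrarily. Call the remaining member of the triple the *pivot*. We have the following facts.

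1. The free windows are within distance $4h$ of $\alpha$. Hence different anchors have disjoint free windows and different steps.
2. The longer piece has length at least $h$. So the pivot is $s$, $t$, or a window disjoint from the free windows of $\alpha$.
3. Any other anchor between the pivot (inclusive) and $\alpha$ has an earlier step. Indeed, it lies in the longer piece, which then has length at least $16h$ and was already covered.

Each pivot overlaps the free windows of at most one anchor. The resulting directed graph on the anchors has out-degree at most one, so it is 3-colourable. Hence we can *select* $\rho=\lceil T/3\rceil$ anchors so that no selected pivot overlaps a selected free window.

*Encoding.* Record the following data:

- the selected anchors, in at most $2^T$ ways;
- the positions of their free windows, in at most $(9h)^{2\rho}$ ways;
- all letters outside these windows, in at most $\beta^{|\omega|}\mu^{-\rho}$ ways;
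- the set of their steps, in at most $\binom L\rho$ ways;
- for each of these steps, whether the pivot is first or last in the triple, in $2^\rho$ ways.

These data determine $\omega$. Read the recorded steps in schedule order. The pivot of a step is $s$, $t$, or a vertex spelled by a fully recorded window. This window is unique because $\omega$ is simple, so the position of the pivot is known. By fact 3, the step belongs to the nearest selected anchor not yet treated, starting at the pivot and moving in the recorded direction. The other two members of the triple fill in the free windows of that anchor.

Consequently
$$2^{-\ell}\le2^T(162h^2)^\rho\left(\frac{eL}{\rho\mu}\right)^\rho.$$
Since $T\le3\rho$ and $\ell\le180h\rho$, taking $\rho$-th roots gives $L\ge c_h\ell\mu$. ∎

### 4.3. Approximating a circuit

The *nodes* of a circuit are its inputs, constants and gates.

**Proposition 4.2.** *Fix $\delta>0$, $c'\ge1$, and integers $w\ge\max(2,c'/\delta)$ and $q\ge2$. Let $N$ be sufficiently large. Let $Y$ be a finite set of $[q]$-valued variables, partitioned into groups of size at least $N^\delta$. Take a monotone circuit with at most $N^{c'}$ nodes, and replace each input or constant $g$ by a Boolean function of a set $V_g$ of at most two variables.*

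*Then there is a set $U$ containing one variable of each group with the following property. Each node $g$ has a set $J_g\subseteq U$ of size at most $w$, and a function $f_g:[q]^U\to\{0,1\}$ depending only on $J_g$, such that:*

*(1) if $g$ is an input or constant with $V_g\subseteq U$, then $J_g=V_g$ and $f_g$ is the function replacing $g$;*

*(2) if $g=g_1\star g_2$ with $\star\in\{\wedge,\vee\}$, then $f_g\ge f_{g_1}\star f_{g_2}$;*

*(3) if $g$ evaluates to $0$ under every assignment to $Y$, then $f_g=0$;*

*(4) every variable of $J_g$ belongs to $V_{g'}$ for some input $g'$ from which $g$ is computed.*

*Proof.* A *term* is a partial assignment to $Y$. We define families $D_g$ of terms with at most $w$ variables. For an input or constant, take the assignments to $V_g$ that make it true. For a gate, start with $D_{g_1}\cup D_{g_2}$ if it is $\vee$, and with all consistent unions of a term of $D_{g_1}$ and a term of $D_{g_2}$ if it is $\wedge$.

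Put $p=\lceil\log^2N\rceil$. Suppose that $p$ terms have distinct domains whose pairwise intersections all equal one *core*, and that they agree on the core. Then *pluck* them: replace them by their common restriction to the core. Repeat as long as possible. Let $V_g$ be the set of variables in the remaining terms, and let $D_g$ consist of those remaining terms with at most $w$ variables.

The sunflower lemma [6] says that more than $j!(p'-1)^j$ distinct $j$-element sets include $p'$ sets with equal pairwise intersections. Apply it with $j\le2w$ and $p'=q^{2w}p$, noting that a domain or a core has at most $q^{2w}$ assignments. It follows that at most $K=(\log N)^{O(1)}$ terms remain; we take $K\ge q^2$. Thus $|V_g|\le2wK$, and each gate needs at most $3K^2$ pluckings.

Call an assignment to $Y$ *bad* if, for some plucking, it satisfies the new term but none of the $p$ old ones. Outside the core, these terms have disjoint domains. So a uniform assignment is bad with probability at most
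$$3K^2N^{c'}(1-q^{-2w})^p<q^{-w}.$$
By induction, an assignment that is not bad and satisfies a term of $D_g$ makes $g$ true. Each term of $D_g$ is satisfied with probability at least $q^{-w}$. Hence $D_g$ is empty whenever $g$ is identically $0$.

Choose $U$ uniformly, one variable from each group. The probability that $|V_g\cap U|>w$ for some $g$ is at most $N^{c'}(2wK/N^\delta)^{w+1}<1$. Fix $U$ for which this does not happen. Put $J_g=V_g\cap U$, and let $f_g$ be the disjunction of the terms of $D_g$ whose domains lie in $U$.

Properties (1), (3) and (4) follow. For (2), an assignment with $f_{g_1}\star f_{g_2}=1$ satisfies a starting term whose domain lies in $U$. Some restriction of that term survives the pluckings. Its domain lies in $J_g$, so it belongs to $D_g$. ∎

### 4.4. From a circuit to schedules

Keep the constants of Proposition 4.2, and put $q=3w+1$ and $\beta=\lceil N^\delta\rceil$. For a loopless graph $H=(V,A)$, the frame $F(H)$ consists of $q$ *sections* in series. It has states $s_0,\dots,s_q$ and *inner states* $(\kappa,u,\lambda)\in[q]\times V\times[\beta]$. The edges of section $\kappa$ are
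$$s_{\kappa-1}\to(\kappa,u,\lambda)\to s_\kappa,\qquad(\kappa,u,\lambda)\to(\kappa,u',\lambda')\quad\text{for }(u,u')\in A.$$

The sections are what prevents different untils from sharing work. A gate whose approximation ignores the index $j$ cannot tell in which section $a_j$ is blocked.

**Proposition 4.3.** *Suppose that a monotone circuit with at most $N^{c'}$ nodes, and with $R$ label-dependent gates, decides $s_0\models\Psi_{r\beta,k}$ on the crisp structures on $F(H)$. Let $\ell\ge1$ and $q(\ell+1)\le k$. Then some schedule of length at most $w(3w+2)^4R/r$ completes all simple paths with $\ell$ vertices in $H$.*

*Proof.* Fix $b$ to hold only at $s_q$, and all $a_j$ to hold at $s_0,\dots,s_q$.

*Negative inputs.* Let $Y$ consist of the inner states and variables $z_1,\dots,z_{r\beta}$. The states with the same $\kappa$ and $u$ form a group, and the $z_j$ are divided into $r$ groups of size $\beta$.

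Under an assignment $\gamma:Y\to[q]$, an inner state is *white* if its value is $1$, *black* if it is $2$, and *grey* otherwise. Within section $\kappa$, the state $s_{\kappa-1}$ counts as white and $s_\kappa$ as black. Define a crisp structure by two rules.

- An edge is absent exactly when it leads from white to black.
- The label $a_j$ is absent from an inner state exactly when that state is grey and lies in section $\gamma(z_j)$.

An edge input depends on its inner endpoints, and a label input on one inner state and one $z_j$. No path of $a_j$-states crosses section $\gamma(z_j)$, so the output is identically $0$. Apply Proposition 4.2. The set $U$ contains $r$ of the variables $z_j$, and one copy of each $u\in V$ in each section.

*The schedules.* Fix $z_j\in U$. Go through the gates in order of evaluation. At each gate $g=g_1\star g_2$ with $z_j\in J_g$, let $X\subseteq V$ be the set of vertices having a copy in $J_g\cup J_{g_1}\cup J_{g_2}$. Append a *block*: the list of all triples from $X\cup\{s,t\}$, repeated $3w+2$ times. Call the resulting schedule $\Sigma_j$.

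A block has at most $(3w+2)^4$ merges. By property (4), only label-dependent gates contribute blocks, and each contributes to at most $w$ schedules. It therefore suffices to show that each of the $r$ schedules completes every simple path $\pi=u_1\cdots u_\ell$.

The positions of $X\cup\{s,t\}$ on $\pi$ divide $[0,\ell+1]$ into at most $3w+1$ *cells*. The block covers no new cell, and each pass extends every run of covered cells by one more cell where possible. Hence

$(**)$ after the block, every uncovered interval with ends in $X\cup\{s,t\}$ contains an uncovered cell.

*A positive input.* Suppose that $\Sigma_j$ does not complete $\pi$. In each section take the copy of $\pi$ in $U$, and join these copies through $s_0,\dots,s_q$. Let only the edges of this path be present. Let $a_j$ hold on its inner states, and let all other labels of inner states be absent. The path has $q(\ell+1)\le k$ edges, so the circuit accepts. Call a node *true* if it has value $1$ on this input.

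*Tests.* We colour the copy of $\pi$ in a section in one of two ways.

- A *cut at $i$*, for $0\le i\le\ell$, makes $u_1,\dots,u_i$ white and the rest black.
- A *hole at $i$*, for $1\le i\le\ell$, makes $u_i$ grey with value $3$, the earlier states white and the later states black.

A *test* is an assignment $\gamma$ to $U$ that has a cut in section $\gamma(z_j)$, a hole in every other section, and value $1$ on all remaining variables.

Let a test have its cut at $i$ in section $\kappa$. Its *gap* for a node $g$ is the smallest interval $[i',i'']$ with $i'\le i<i''$ whose ends are each $0$, $\ell+1$, or a position whose state in section $\kappa$ lies in $J_g$. The test is *hidden from $g$* if this gap is uncovered after the blocks of all gates up to and including $g$. For inputs and constants, no block has yet been applied.

We claim that *if $g$ is true and $\gamma$ is hidden from $g$, then $f_g(\gamma)=1$.*

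For constants this is clear. A true label input has value $1$ under every test, because the path has no grey state in section $\gamma(z_j)$. A true edge input has value $0$ only if the cut is at that edge. Then the gap is $[i,i+1]$, which is covered. So property (1) gives the claim for inputs.

Now let $g=g_1\star g_2$, and let $\gamma$ be hidden from $g$, with cut in section $\kappa$ and gap $[i',i'']$. It suffices to find a test $\gamma'$ that agrees with $\gamma$ on $J_g$ and is hidden from both $g_1$ and $g_2$. Induction and property (2) then give $f_g(\gamma)=f_g(\gamma')=1$.

*Case 1: $z_j\in J_g$.* By $(**)$, the gap contains an uncovered cell $[d,d']$. Move the cut to $d$. Only states strictly inside the gap change colour, and none of them is in $J_g$. The new gaps for $g_1$ and $g_2$ contain $[d,d']$. Since covered intervals are closed under subintervals, these gaps are uncovered now, and so were uncovered earlier.

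*Case 2: $z_j\notin J_g$.* The gap is uncovered, so it has an interior position. Replace the cut by a hole at that position. Since $q>3w$, some section $\kappa'$ has no inner state in $J_g\cup J_{g_1}\cup J_{g_2}$. Replace its hole by any cut, and give $z_j$ the value $\kappa'$. Nothing in $J_g$ has changed. The gaps for $g_1$ and $g_2$ are now $[0,\ell+1]$, which is never covered.

This proves the claim. For the output node $g$, choose a test whose cut lies in a section that avoids $J_g$. It is hidden from $g$, so $f_g\ne0$. This contradicts property (3). ∎

### 4.5. The lower bound

**Theorem 4.1** (Monotone complexity of PoCTL model checking). *For all $0<\varepsilon\le1$ and $c\ge1$ there are $N_0$ and $k_0$ with the following property. Let*
$$N\ge N_0,\qquad N\le m\le N^2,\qquad k_0\le k\le N,\qquad1\le r\le N^c.$$
*Then there is a frame with at most $N$ states and at most $m$ edges, and a state $s_0$, such that every monotone program deciding $s_0\models\Psi_{r,k}$ on all crisp structures on the frame has at least*
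$$mkr/N^\varepsilon$$
*instructions. If the program has at most $N^{c+3}$ instructions, this bound holds for its label-dependent instructions alone. For $k=N$, the same holds with unbounded until.*

*Proof.* Since $mkr\le N^{c+3}$, it suffices to prove the statement about label-dependent instructions. Put
$$\delta=\varepsilon/17,\quad c'=c+5,\quad w=\lceil c'/\delta\rceil,\quad q=3w+1,\quad k_0=q(\lceil40/\delta\rceil+1).$$
With $\beta=\lceil N^\delta\rceil$, take $H=H_{h,\sigma}$, where
$$h=\lfloor\log_\beta N\rfloor-4,\qquad\sigma=\min\{h,\lfloor\log_\beta m\rfloor-h-3\}.$$

For large $N$ we have $1\le\sigma\le h\le1/\delta$ and $3q\le\beta$. So $F(H)$ has at most $3qn\beta\le N$ states and at most $3q\mu\beta^2\le m$ edges. Moreover, $n\ge N/\beta^5$ and $\mu\ge m/\beta^{10}$. Put
$$\ell=\min\{\lfloor k/q\rfloor-1,\lfloor n/(16h)\rfloor\}.$$
Then $\ell\ge40h$ and $\ell=\Omega(k/\beta^5)$, where implied constants depend only on $\varepsilon$ and $c$.

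Take a program with at most $N^{c+3}$ instructions, $R_0$ of them label-dependent, and pass to its Boolean circuit. The disjunction of $\beta$ copies of this circuit, on disjoint sets of atoms $a_j$, decides $\Psi_{r\beta,k}$. It has at most $N^{c'}$ nodes and at most $\beta(R_0+1)$ label-dependent gates. Propositions 4.1 and 4.3 give
$$\beta(R_0+1)=\Omega(r\ell\mu)=\Omega(mkr/\beta^{15}).$$
Since $\beta^{16}=o(N^\varepsilon)$, we get $R_0\ge mkr/N^\varepsilon$ for large $N$. ∎

**Remark 2.** The restriction to monotone programs matters. On a finite structure, $Po_{>0}(\varphi)$ is equivalent to $\exists\varphi$ [15], so graph search decides $\Psi_{r,k}$ in time $O((N+m)r)$, as in CTL model checking [4]. Theorem 4.1 says that no rearrangement of the max-min calculation can match this. We prove nothing about programs that also use complementation.

## 5. An illustrative example

(1) The formula $\Theta_1$ is equivalent to
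$$Po_{>0}(\psi\sqcup(e\wedge\psi))\vee Po_{>0}(\square\psi),\qquad\psi=l_1\wedge Po_{>0}(\bigcirc(t_1\wedge Po_{>0}(\bigcirc b))).$$
From left to right, its three copies of $\psi$ serve the pairs $(a_D,c_D)$, $(a_0,a'_0)$ and $(g,z_D)$. They check an intermediate state, a final state and a state on a cycle. Theorem 3.1 shows that these three tasks cannot be combined, however deeply the construction is nested.

(2) Consider a system with $N$ states, dense transitions and $N$ queries. Suppose first that the queries are $Po_{>0}(\lozenge a_j)$. The reflexive transitive closure $P^*$ takes $O(N^3)$ label-independent instructions. Each query is then one product $P^*\circ\chi_{a_j}$, so all the queries together cost $O(N^3)$, no more than the general bound for one.

Now let the queries be $Po_{>0}(a_j\sqcup b)$. By Theorem 4.1, on a suitable frame even their disjunction at one state needs $N^{4-\varepsilon}$ monotone instructions. Supplying $P^*$ and the powers $P^2,\dots,P^N$ for free does not help, since they are computed by polynomially many label-independent instructions.

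## 6. Conclusion

We have given lower bounds for the two main constructions of [15]. For formulae written as trees, the factor three per nested universal until in the translation of CTL is exactly optimal. For monotone programs and polynomially long formulae, the bound $size(M)\cdot N\cdot|\Phi|$ is optimal up to $N^\varepsilon$ at every density, even after polynomial monotone preprocessing of the transition matrix.

Three questions remain.

- Does Theorem 3.1 hold over a fixed set of atoms?
- Can the loss $N^\varepsilon$ in Theorem 4.1 be reduced to a constant?
- Does the analogue of Theorem 4.1 hold for the operator $\square$?
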